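# Sharp Error Bounds for Learning with Permuted Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how well an unknown permutation of $c$ feature values can be recovered, given how well the values can be classified one at a time. Kirshner, Parise and Smyth proved that the Bayes-optimal permutation error rate $E_P^\star$ is at most the Bayes classification error rate $E_C^\star$ when the permutations are equally likely and have a "key". We remove both assumptions. For every set of permutations and every prior we prove $E_P^\star\le E_C^\star/(1-\sqrt{1-\delta})$, where $\delta$ measures the separation of the permutations and equals 1 under the earlier assumptions. The constant is optimal for every $\delta$. We also prove a converse to the earlier theorem and determine all attainable pairs of error rates for every permutation group with a uniform prior. Finally, if the features are independent and $cE_C^\star\le n$ for an integer $n$, we show that the whole permutation can be recovered with probability at least $1/(2^n n!)$. This holds however large $c$ is, and it is sharp for every $n$.

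# 1 Introduction

In many data sets the measurements on an object arrive in an unknown order. A simple way to restore the order is to guess separately which column each value came from. As Table 1 illustrates, the guesses need not form a permutation, and an optimal rule must consider the entire row. This raises two questions: (a) what does the accuracy of the separate guesses guarantee about the optimal rule? and (b) how does the guarantee depend on the allowed permutations and on the dependence among the features?

Table 1: Guessing columns by the nearest mean, for features with means 1, 5 and 9.

| Original row | Permutation | Observed row | Guessed columns |
|---|---|---|---|
| 1.2, 5.1, 8.8 | (2,3,1) | 5.1, 8.8, 1.2 | (2,3,1) |
| 0.7, 7.3, 9.4 | (3,1,2) | 9.4, 0.7, 7.3 | (3,1,3) |
| 3.2, 4.6, 9.1 | (1,3,2) | 3.2, 9.1, 4.6 | (2,3,2) |

Kirshner, Parise and Smyth [1] gave a first answer. They showed that $E_P^\star\le E_C^\star$ if the permutations are equally likely and have a key, a condition that requires exactly $c$ permutations. They also showed by example that the inequality can fail otherwise. In Section 2 we recall their model. In Section 3 we extend their theorem to all sets and priors with an optimal constant, and prove a converse. In Section 4 we compute the exact worst case for groups, and then show that independence leads to a sharp guarantee in which the number of features plays no separate role.

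To our knowledge, [1] remains the closest result on this question. Later work on matching observations to distributions studies error exponents [2], separation rates for Gaussian features [3], and the excess risk of maximum likelihood [4]. Shahi, Tuninetti and Devroye [5] bound the permutation error for independent observations through pairwise Bhattacharyya coefficients. Their upper bound is effective when the total pairwise overlap is small, whereas our bound for independent features is informative at every level of overlap.

Some of our tools come from coding theory. Nearest-codeword decoding, as analyzed for output codes [6], would give $E_P^\star\le 2E_C^\star/\delta$, which does not recover the theorem of [1]. We instead build a randomized rule from the counting argument behind the Johnson bound [7]. Our matching example is in the spirit of the tightness constructions for that bound [8, 9]. Section 4.1 uses the average radius from list decoding [10], together with a decomposition of posteriors familiar from comparisons of entropy and error probability [11]. All the facts we need are proved below.

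# 2 Probabilistic Model

## 2.1 Notation

Let $c\ge2$ and $[c]=\{1,\dots,c\}$. A row $X=(X_1,\dots,X_c)$ has a density or mass function $p$ on $\mathrm S^c$, with marginals $p_1,\dots,p_c$. The features may be dependent unless we say otherwise.

Let $\mathcal P$ be a set of $m\ge2$ permutations of $[c]$. A permutation $\rho$ is drawn from a prior $\pi$ on $\mathcal P$, independently of $X$. We observe $Y=X\circ\rho$, that is, $Y_k=X_{\rho(k)}$. We regard permutations as words in $[c]^c$ and write $d$ for Hamming distance. The least distance between distinct members of $\mathcal P$ is $d_{\min}\geq 2$.

## 2.2 Error Rates

The two Bayes-optimal error rates are
$$E_P^\star=1-\mathbb E\max_{\sigma\in\mathcal P}\Pr(\rho=\sigma\mid Y),\qquad E_C^\star=1-\frac1c\int_{\mathrm S}\max_i p_i(x)\,\mathrm dx .$$
No rule for guessing $\rho$, randomized or not, has error below $E_P^\star$. Throughout we write
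$$t=cE_C^\star\in[0,c-1].$$

Let $f(x)=\arg\max_i p_i(x)$, with ties broken by the least index, and let $a_i=\Pr(f(X_i)=i)$. The word of guessed columns is $L=(f(Y_1),\dots,f(Y_c))$. Then
$$\sum_i a_i=c-t,\qquad \Pr\big(L_k=\rho(k)\mid\rho\big)=a_{\rho(k)},\qquad \mathbb E\,d(L,\rho)=t. \tag{1}$$
Thus $t$ is the expected number of wrong guesses in a row.

For fixed $\mathcal P$ and $\pi$, call a pair $(t,E_P^\star)$ *attainable* if it arises from some $\mathrm S$ and $p$.

**Lemma 1.** The attainable pairs form a convex set containing $(0,0)$.

*Proof.* The row $X_i=i$ gives $(0,0)$. Given two row distributions, put them on disjoint alphabets and draw the whole row from a mixture of the two. Any single value reveals the component, so both error rates are the corresponding weighted averages. □

# 3 Analysis of Bayes-Optimal Error Rates

In [1], an index $k$ is a *key* if $\sigma\mapsto\sigma(k)$ is a bijection from $\mathcal P$ to $[c]$. We replace the single index by a distribution over indices.

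**Definition 1.** A probability vector $w$ on $[c]$ is a **fractional key** if
$$\sum_k w_k\Pr(\rho(k)=i)=\frac1c\qquad\text{for every } i.$$
Its **separation** is the minimum of $\sum_{k:\,\sigma(k)\ne\tau(k)}w_k$ over distinct $\sigma,\tau\in\mathcal P$. We write $\delta=\delta(\mathcal P,\pi)$ for the largest separation of a fractional key.

**Example 1.** The uniform vector is always a fractional key. Hence $\delta\ge d_{\min}/c>0$ for every set and every prior.

**Example 2.** If $k$ is a key and $\pi$ is uniform, the point mass at $k$ is a fractional key, and $\delta=1$.

**Theorem 1.** (a) For every $\mathcal P$, $\pi$ and $p$,
$$E_P^\star\le\frac{E_C^\star}{1-\sqrt{1-\delta}} .$$

(b) Let $0<\delta_0\le1$ and $0\le \varepsilon\le1$. The supremum of $E_P^\star$ over all problems, of any size, with $\delta\ge\delta_0$ and $E_C^\star\le \varepsilon$ is
$$\min\left\{1,\ \frac{\varepsilon}{1-\sqrt{1-\delta_0}}\right\}.$$
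This remains true if $\mathcal P$ must be an abelian group and $\pi$ must be uniform.

*Proof.* (a) Let $w$ have separation $\delta$, and put $\gamma=\sqrt{1-\delta}<1$. Give each $\sigma\in\mathcal P$ the score
$$s_\sigma=\sum_k w_k\,\mathbf 1\{\sigma(k)=L_k\}.$$
We claim that, for every value of $L$,
$$\sum_{\sigma\in\mathcal P}(s_\sigma-\gamma)_+\le1-\gamma. \tag{2}$$

Suppose that $r\ge1$ permutations have score above $\gamma$, since otherwise (2) is trivial. Let $s$ be their total score, and let $N_k$ count those that agree with $L$ at $k$. Two distinct permutations agree on a set of weight at most $\gamma^2$. By Cauchy–Schwarz,
$$s^2=\Big(\sum_kw_kN_k\Big)^2\le\sum_kw_kN_k^2\le s+r(r-1)\gamma^2 .$$
The number $s_0=1+(r-1)\gamma$ is at least $\max\{1,r\gamma\}$, so
$$s_0(s_0-1)\ge r(r-1)\gamma^2\ge s(s-1).$$
Since $x(x-1)$ is strictly increasing for $x\ge1$, we get $s\le s_0$. Subtracting $r\gamma$ proves (2).

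By (2), there is a randomized rule that outputs each $\sigma$ with probability at least $(s_\sigma-\gamma)_+/(1-\gamma)$. By (1) and Definition 1,
$$\mathbb E s_\rho=\sum_i a_i\sum_kw_k\Pr(\rho(k)=i)=1-E_C^\star .$$
The rule therefore succeeds with probability at least $(1-E_C^\star-\gamma)/(1-\gamma)$, which proves (a).

(b) The upper bound follows from (a). For the lower bound, it suffices to give, for each $\eta>0$ and $r\geq2$, a problem with
$$\delta\ge\delta_0,\qquad E_C^\star\le1-\sqrt{1-\delta_0}+\eta,\qquad E_P^\star=1-1/r .$$
We can then mix with $(0,0)$ by Lemma 1, and let $\eta\to0$ and $r\to\infty$. If $\delta_0=1$, take the cyclic shifts of $r$ columns and a row whose entries all equal one constant.

If $\delta_0<1$, choose a positive rational $\beta<\sqrt{1-\delta_0}$ within $\eta$ of $\sqrt{1-\delta_0}$. Choose a prime $q$ with $(1-\beta^2)(1-1/q)\ge\delta_0$. Consider a random vector in $\mathbb F_q^r$ whose coordinates are independently set to zero with probability $\beta$ and otherwise drawn uniformly. Its probabilities are rational, so some finite list $v^1,\dots,v^N$ has exactly this empirical distribution.

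Index the columns by $[N]\times\mathbb F_q$. For $b\in\mathbb F_q^r$ define
$$\tau_b(l,x)=(l,\ x+\langle b,v^l\rangle).$$
Every vector occurs in the list, so $b\mapsto\tau_b$ is an injective homomorphism. Let $\mathcal P=\{\tau_b:\sum_jb_j=0\}$, with the uniform prior. A nonzero $b$ of sum zero has at least two nonzero coordinates. Hence $\tau_b$ moves at least a fraction $(1-\beta^2)(1-1/q)$ of the columns, and $\delta\ge\delta_0$ by Example 1.

Let $\mathrm S$ be the set of columns and let $X=\tau_{e_J}$, where $e_J$ is a uniformly chosen standard basis vector. Guessing that each value came from the column of the same name shows $E_C^\star\le1-\beta$. When $\rho=\tau_b$ we observe $\tau_{e_J+b}$. Each possible observation arises from exactly $r$ equally likely pairs $(J,b)$, and these have different values of $b$. Thus $E_P^\star=1-1/r$. □

By Example 2, the theorem of [1] is a special case of part (a). The next example lies outside its scope.

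**Example 3.** For cyclic shifts, $E_P^\star\le E_C^\star$ holds under every prior. The rotations and reflections of a polygon with $c\geq3$ vertices have no key, but two of them agree in at most two places. Hence $E_P^\star\le E_C^\star/(1-\sqrt{2/c})$ under every prior.

We next show that, for at least $c$ equally likely permutations, the constant 1 requires a key.

**Theorem 2.** Let $\pi$ be uniform and $m\ge c$. Then $E_P^\star\le E_C^\star$ holds for all row distributions if and only if $\mathcal P$ has a key.

*Proof.* Sufficiency is the theorem of [1]. Suppose that there is no key. If $m>c$, a constant row gives $E_P^\star=1-1/m>1-1/c=E_C^\star$.

If $m=c$, then for each $k$ we can choose $y_k\in[c]\setminus\{\sigma(k):\sigma\in\mathcal P\}$. No word in $B=\{y\circ\sigma^{-1}:\sigma\in\mathcal P\}$ agrees with the identity in any position. Put $N=c^c$ and let $X$ be uniform on $[c]^c\setminus B$. The words of $[c]^c$ have $N$ agreements with the identity in total, so
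$$1-E_C^\star\ge\frac1c\sum_i\Pr(X_i=i)=\frac{N}{c(N-|B|)} .$$
On the other hand,
$$1-E_P^\star=\frac1c\sum_{x\in[c]^c}\max_{\sigma\in\mathcal P}p(x\circ\sigma^{-1})\le\frac{N-1}{c(N-|B|)},$$
because the term $x=y$ vanishes. Hence $E_P^\star>E_C^\star$. □

# 4 Analysis of Worst-Case Permutation Error Rates

Theorem 1 is the best bound in terms of $\delta$ and $E_C^\star$ alone. In this section we use further information, first about $\mathcal P$ and then about $p$.

## 4.1 Dependent Features

### 4.1.1 Case 1: Permutation Groups

**Definition 2.** For $1\le k\le m$, let
$$R_k=\min_{y\in[c]^c}\ \min_{A\subseteq\mathcal P,\ |A|=k}\ \frac1k\sum_{\sigma\in A}d(y,\sigma).$$
With $\lambda$ ranging over probability vectors on $[m]$, let
$$F_{\mathcal P}(t)=\max\Big\{\sum_k\lambda_k\Big(1-\frac1k\Big)\ :\ \sum_k\lambda_kR_k\le t\Big\}.$$

Thus $F_{\mathcal P}$ is the least nondecreasing concave function lying on or above the points $(R_k,1-1/k)$.

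**Theorem 3.** For every $\mathcal P$, $\pi$ and $p$ we have $E_P^\star\le F_{\mathcal P}(t)$. If $\mathcal P$ is a group and $\pi$ is uniform, the attainable pairs are exactly those with
$$0\le t\le c-1,\qquad 0\le E_P^\star\le F_{\mathcal P}(t).$$

*Proof.* Given $Y$, order the posterior probabilities as $\alpha_1\ge\dots\ge\alpha_m$, and set $\alpha_{m+1}=0$. The posterior is a mixture in which the uniform distribution on the $k$ most likely permutations has weight $\Lambda_k=k(\alpha_k-\alpha_{k+1})$. Since $L$ is a function of $Y$,
$$1-\alpha_1=\sum_k\Lambda_k(1-1/k),\qquad \mathbb E[d(L,\rho)\mid Y]\ge\sum_k\Lambda_kR_k .$$
Taking $\lambda_k=\mathbb E\Lambda_k$ and using (1) gives the upper bound.

Now let $\mathcal P$ be a group with the uniform prior, and let $y$ and $A$ attain $R_k$. Set $X=y\circ g^{-1}$ with $g$ uniform on $A$. The identity classifier makes $d(y,g)$ mistakes, so $cE_C^\star\le R_k$. The observation is $y\circ h$, where $h=g^{-1}\circ\rho$ is independent of $g$. Even given $h$, the permutation $\rho=g\circ h$ is uniform on $k$ values. Hence $E_P^\star\ge1-1/k$.

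Fix $t\in[0,c-1]$. Mixing these examples gives a pair whose first coordinate is at most $t$ and whose second is at least $F_{\mathcal P}(t)$. A constant row gives $(c-1,1-1/m)$, and $1-1/m\geq F_{\mathcal P}(t)$. Mixing with this pair raises the first coordinate to $t$ and keeps the second at least $F_{\mathcal P}(t)$. By the upper bound, we have attained $(t,F_{\mathcal P}(t))$.

Finally, let $X_i=U+i \pmod{c+1}$ with $U$ uniform. The marginals are identical, but the missing residue reveals $U$ and hence $\rho$. So $(c-1,0)$ is attainable, and Lemma 1 fills in the region. □

**Example 4.** For cyclic shifts, $R_k=c(1-1/k)$. Equality $E_P^\star=E_C^\star$ therefore occurs at every possible value of $E_C^\star$.

**Example 5.** For any group with the uniform prior, $R_2\le d_{\min}/2$, so some $p$ has $E_P^\star/E_C^\star\ge c/d_{\min}$. The constant in Theorem 1 is at most $2c/d_{\min}$, so it is within a factor of two of optimal for each individual group. Moreover, $E_P^\star\le E_C^\star$ holds for all $p$ exactly when $d_{\min}=c$, that is, when only the identity has a fixed point.

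### 4.1.2 Case 2: All Permutations

Let $D_j$ be the number of derangements of $j$ objects, with $D_0=1$, and define
$$W_r=\sum_{j=0}^{r-1}(r-j)\binom cjD_j .$$
For instance, $W_2=2$ and $W_3=3+\binom c2$.

**Theorem 4.** For every $\mathcal P$, $\pi$ and $p$,
$$E_P^\star\le1-\max_{2\le r\le c}\frac{r-t}{W_r}\le\frac t2 . \tag{3}$$
When all $c!$ permutations are equally likely, the first inequality is attained for every $t\in[0,c-1]$.

*Proof.* Every prior is a prior on the full symmetric group $\mathfrak S_c$. By Theorem 3, it suffices to compute $F_{\mathfrak S_c}$.

We first show that the minimum defining $R_k$ is attained when $y$ is a permutation. Let $G_y(\sigma)=c-d(y,\sigma)$ count agreements. The sum of the $k$ largest values of $G_y$ equals
$$\min_{z\in\mathbb R}\Big[kz+\sum_\sigma\big(G_y(\sigma)-z\big)_+\Big]. \tag{4}$$
Suppose that a symbol $u$ is repeated in $y$, so that some symbol $v$ is absent. Form $y'$ by changing one $u$ to $v$. Pair each $\sigma$ with $(u\,v)\circ\sigma$. Outside the positions $\sigma^{-1}(u)$ and $\sigma^{-1}(v)$, the number of agreements is the same for both permutations and both words. At those two positions the contributions of the two permutations are as follows.

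- If $y$ equals $u$ at neither position, they are $\{0,0\}$ for both words.
- If $y$ equals $u$ at exactly one, they are $\{0,1\}$ for both words.
- If $y$ equals $u$ at both, they are $\{1,1\}$ for $y$, and either $\{1,1\}$ or $\{0,2\}$ for $y'$.

By convexity, replacing $y$ by $y'$ cannot decrease (4). Repeating this step produces a permutation, which by symmetry we may take to be the identity.

Exactly $\binom cjD_j$ permutations are at distance $j$ from the identity. Let $B_r$ count those at distance at most $r$, so that $B_1=1$. For $2\le r\le c$ and $B_{r-1}\le k\le B_r$, averaging the $k$ smallest distances gives $R_k=r-W_r/k$. Equivalently,
$$1-\frac1k=1-\frac{r-R_k}{W_r}.$$
The points $(R_k,1-1/k)$ thus lie on consecutive segments with decreasing positive slopes $1/W_r$, running from $R_1=0$ to $R_{c!}=c-1$. This polygonal curve is increasing and concave. It therefore equals $F_{\mathfrak S_c}$ and is the minimum of the lines containing its segments. The line for $r=2$ is $t/2$. □

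**Example 6.** For the rotated and reflected triangles of [1], $c=3$ and all six permutations occur. The exact worst case over row distributions is $\min\{\tfrac32E_C^\star,\ \tfrac12(1+E_C^\star)\}$.

## 4.2 Independent Features

For an integer $n$ with $2\le n\le c-1$ and any $r>n$, we have $W_r\ge(r-n)\binom cnD_n$. By Theorem 4, dependent features with $t=n$ can therefore have a recovery probability as small as $O(c^{-n})$. We now show that independence rules out any decay with $c$. The immediate estimate $1-E_P^\star\ge\prod_i a_i$ does not show this, since the product can vanish once $t\geq 1$.

For an integer $n\ge0$ and $0\le\theta\le1$, define
$$\Psi(n+\theta)=\frac1{2^n\,n!\,(2n+2)^\theta}.$$
This function is continuous and decreasing, and
$$\Psi(x)\ge4^{x'-x}\,\Psi(x')\qquad\text{for }1\le x\le x'. \tag{5}$$

**Theorem 5.** If the features are independent, then for every $c$, $\mathcal P$ and $\pi$,
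$$E_P^\star\le1-\Psi(cE_C^\star).$$
For each integer $n\ge0$, the supremum of $E_P^\star$ over all problems with independent features and $cE_C^\star\le n$ is exactly $1-1/(2^nn!)$.

The proof is an induction that splits the observations according to whether a chosen symbol occurs. It needs two numerical inequalities.

**Lemma 2.** Let $0\le a\le1$.

(i) If $v\ge2$, then $a\Psi(v-1)+(1-a)^v\Psi(v)\ge\Psi(v-a)$.

(ii) If $\frac32+a\le v\le2$, then $a\,\frac{3-v}2+(1-a)^v\Psi(v)\ge\Psi(v-a)$.

*Proof.* (i) If $a\ge\frac12$, convexity gives $4^{a-1}\le a$, and by (5) the first term alone suffices.

Let $a\le\frac12$. Write $v=n+\theta$ with $n\ge2$ and $0\le\theta<1$, and put $b=\min\{a,\theta\}$. Then
$$\frac{\Psi(v-a)}{\Psi(v)}=(2n)^a\Big(1+\frac1n\Big)^b,\qquad \frac{\Psi(v-1)}{\Psi(v)}=2n\Big(1+\frac1n\Big)^\theta\ge2n+1.6\,\theta,$$
where we used $2n\ln(1+1/n)\ge4\ln\frac32>1.6$. Bernoulli's inequality gives $(1-a)^v\ge(1-a)(1-(v-1)a)$. Since $\theta\ge b$, it is enough to prove
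$$(1+a)\big(1+(n-1)a\big)+ba(0.6+a)\ \ge\ (2n)^a(1+1/n)^b. \tag{6}$$

For $n\ge3$ we have the stronger inequality $(1+a)(1+(n-1)a)\ge(2n+2)^a$. Indeed, the logarithm of the left side is concave, so we need only check $a=0$ and $a=\frac12$. The latter case reads $\frac34(n+1)\ge\sqrt{2n+2}$, which is true.

For $n=2$, the left side of (6) is affine in $b$ and the right side is convex. We therefore check $b=0$ and $b=a$. The first case follows from $1+a\ge2^a$. The second is
$$1+2a+1.6a^2+a^3\ge6^a .$$
On $[0,\frac12]$ we have $6^a\le e^{1.8a}\le1+1.8a+2.25a^2$, because $(e^{1.8a}-1-1.8a)/a^2$ is increasing and $e^{0.9}<2.4625$. The remaining difference is $a(a^2-0.65a+0.2)$. It is nonnegative since the quadratic has negative discriminant.

(ii) Here $a\le\frac12$, $\Psi(v)=\frac12 4^{1-v}$, and $\Psi(v-a)=4^a\Psi(v)$. On $[\frac32,2]$ we have
$$(3-v)4^{v-1}\ge2v.$$
Indeed, equality holds at both endpoints, and the logarithm of the ratio has second derivative $v^{-2}-(3-v)^{-2}\le0$. By Bernoulli's inequality, the left side of (ii) divided by $\Psi(v)$ is therefore at least
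$$2va+1-va\ \ge\ 1+\big(\tfrac32+a\big)a .$$
This is at least $4^a$, because the convex function $(4^a-1)/a$ has limit $\ln4<\frac32$ at $0$ and equals $2$ at $\frac12$. □

*Proof of Theorem 5.* Let $M$ be a stochastic matrix with $c$ rows and finitely many columns. Its rows describe independent features on a finite alphabet. Define
$$V(M)=\frac1{c!}\sum_y\max_{\sigma\in\mathfrak S_c}\prod_{k=1}^cM_{\sigma(k),y_k},\qquad t(M)=c-\sum_s\max_iM_{is},$$
where $y$ ranges over words of length $c$ in that alphabet. These are the values of $1-E_P^\star$ and $cE_C^\star$ under the uniform prior on $\mathfrak S_c$. We will prove
$$V(M)\ge\Psi(t(M)). \tag{7}$$

To see that (7) suffices, take $M_{ij}=\Pr(f(X_i)=j)$. The definition of $f$ gives $M_{ij}\le M_{jj}$, so $t(M)=cE_C^\star$. Draw a fresh uniform $\tau\in\mathfrak S_c$. The word $L\circ\tau$ consists of the independent values $f(X_i)$, permuted by the uniform permutation $\rho\circ\tau$. We can thus recover $\rho\circ\tau$, and hence $\rho$, with probability $V(M)$.

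We prove (7) by strong induction on the number of positive entries of $M$. Replacing each symbol by its Bayes class merges columns of $M$. This preserves $t(M)$ and does not increase the number of positive entries. It also cannot increase $V(M)$, since it only discards information. We may therefore assume that $M$ is $c\times c$, possibly with zero columns, and that
$$M_{ji}\le M_{ii}=:a_i\quad\text{for all }i,j,\qquad t:=t(M)=\sum_i(1-a_i).$$

*Case 1: $t\le\frac32$.* Theorem 4 gives $V(M)\ge1-t/2$. The function $\Psi$ agrees with $1-t/2$ at $0$, $1$ and $\frac32$, and is convex on each of the two intervals between these points. So (7) holds.

*Case 2: every $a_i$ is 0 or 1.* Exactly $t$ of the $a_i$ vanish, and the corresponding symbols never occur. Each other symbol $i$ occurs $n_i\ge1$ times in the observed word, and $\sum(n_i-1)=t$. For each such $i$, assign feature $i$ to a uniformly chosen occurrence of that symbol. Assign the other $t$ features to the remaining positions uniformly. Since $n_i\le2^{n_i-1}$, the conditional probability of success is
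$$\frac1{t!\prod n_i}\ge\frac1{t!\,2^t}=\Psi(t).$$

*Case 3: $t>\frac32$ and $0<a_i<1$ for some $i$.* Put $a=a_i$, $v=t+a$, and $x_j=M_{ji}\le a$. Define two stochastic matrices, each with fewer positive entries than $M$:

- $M^+$ is obtained by replacing row $i$ with the point mass at symbol $i$.
- $M^-$ is obtained by deleting column $i$ and dividing each row $j$ by $1-x_j$.

Split the sum defining $V(M)$ according to whether $y$ contains the symbol $i$. Each product for $M$ is at least $a$ times the corresponding product for $M^+$, and the latter vanishes unless $y$ contains $i$. If $y$ does not contain $i$, each product for $M$ equals $\prod_j(1-x_j)$ times the product for $M^-$. Hence
$$V(M)\ge aV(M^+)+V(M^-)\prod_j(1-x_j). \tag{8}$$

Bounding each column maximum from below by the entry in the row with the same index gives
$$t(M^+)\le v-1,\qquad t(M^-)\le c-\sum_{j\ne i}\frac{a_j}{1-x_j}=v-g,$$
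where
$$g=\sum_{j\ne i}\frac{a_jx_j}{1-x_j}.$$
For $j\ne i$ we have $a_j\le1-x_j$, so $v-g\ge1$. The induction hypothesis, (5), and the inequality $e^{x/(1-x)}\ge1/(1-x)$ now give
$$V(M^-)\ge\Psi(v-g)\ge e^g\,\Psi(v)\ge\Psi(v)\prod_{j\ne i}(1-x_j)^{-a_j}.$$
Recall that $x_i=a$, $x_j\le a$, and $\sum_{j\ne i}(1-a_j)=v-1$. Substituting into (8),
$$\begin{aligned}V(M)&\ge aV(M^+)+\Psi(v)\,(1-a)\prod_{j\ne i}(1-x_j)^{1-a_j}\\ &\ge aV(M^+)+(1-a)^v\,\Psi(v).\end{aligned}$$

If $v\ge2$, the induction hypothesis gives $V(M^+)\ge\Psi(v-1)$, and we apply Lemma 2(i). If $v<2$, Theorem 4 gives $V(M^+)\ge(3-v)/2$, and Lemma 2(ii) applies because $v>\frac32+a$. In both cases $V(M)\ge\Psi(v-a)=\Psi(t)$. This proves (7).

For sharpness, fix $n$, take $c>n$, and use the uniform prior on $\mathfrak S_c$. Let $X_i=i$ for $i\le c-n$, and let the last $n$ features be independent and uniform on $[c-n]$. Then $cE_C^\star=n$. With probability at least $1-\binom n2/(c-n)$, the last $n$ values are distinct, and this event can be recognized from $Y$. On this event exactly $n$ symbols occur twice, and the posterior is uniform on $2^nn!$ permutations. Hence $1-E_P^\star\to1/(2^nn!)$ as $c\to\infty$. □

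**Example 7.** Suppose that separate classification makes two mistakes per row on average. With independent features, the whole permutation can be recovered with probability at least $1/8$, whatever the value of $c$. With dependent features, the optimal probability can be at most $1/\binom c2$.

# 5 Conclusions

The classification error rate controls the permutation error rate for every set of permutations and every prior, and the optimal constant at separation $\delta$ is $1/(1-\sqrt{1-\delta})$. For groups with a uniform prior we found the entire range of the two error rates. For independent features we found the exact worst case whenever the expected number of misclassified values is an integer. Two questions remain open here: the exact worst case for independent features at non-integer $t>1$, and a structural description of the sets with fewer than $c$ permutations, other than groups, for which $E_P^\star\le E_C^\star$ always holds.
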